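# On the largest angle between a spatial quantile and its direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_{\alpha,u}$ be a spatial (or geometric) quantile, of order $\alpha$ in direction $u$, for a distribution $P$ on $\mathbb R^d$, $d\ge2$. Paindaveine and Virta proved that $\mu_{\alpha,u}/\|\mu_{\alpha,u}\|\to u$ as $\alpha\to1$ if $P$ is not concentrated on a line with direction $u$. We ask what can be guaranteed at a fixed order and for all $P$. We show that every $P$ has a centre $c_P$ such that, for all $\alpha\ge1/\sqrt2$ and all $u$, the angle between $\mu_{\alpha,u}-c_P$ and $u$ is at most $\arccos\alpha$. Both the bound and the threshold are optimal in every dimension $d\ge2$. No centre does better for the uniform distribution on two points, and for each $\alpha\in(0,1/\sqrt2)$ there is a three-point distribution for which no centre achieves $\arccos\alpha$. We also compute, for every $\alpha\in(0,1)$, the exact worst-case angle when the centre is the spatial median. As $\alpha\to1$, it behaves like $\{4(1-\alpha)\}^{1/3}$, whereas the optimal angle behaves like $\{2(1-\alpha)\}^{1/2}$.

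## 1 Introduction

Spatial quantiles, due to Chaudhuri [1], extend the variational description of univariate quantiles to $\mathbb R^d$; see also [6]. Throughout, $d\ge2$, $\mathcal S^{d-1}$ is the unit sphere, and $Z$ is a random vector with distribution $P$.

**Definition 1.** For $\alpha\in[0,1)$ and $u\in\mathcal S^{d-1}$, a *spatial quantile of order $\alpha$ in direction $u$* is any minimizer $\mu_{\alpha,u}=\mu_{\alpha,u}(P)$ of the convex function
$$
O^P_{\alpha,u}(\mu):=\mathrm E\big[\|Z-\mu\|-\|Z\|\big]-\alpha u'\mu,\qquad \mu\in\mathbb R^d .
$$
A quantile of order zero is a *spatial median* and is denoted by $\mu_0=\mu_0(P)$.

A minimizer always exists. It is unique if $P$ is not concentrated on a line, and also if $\alpha>0$ and $P$ is not concentrated on a line with direction $u$ [8, Theorem 1].

The definition does not say in what sense $\mu_{\alpha,u}$ lies "in direction $u$", and the available answers are asymptotic. Girard and Stupfler [4] proved that $\|\mu_{\alpha,u}\|\to\infty$ and $\mu_{\alpha,u}/\|\mu_{\alpha,u}\|\to u$ as $\alpha\to1$, for non-atomic $P$ not concentrated on a line. Paindaveine and Virta [8, Theorems 2–3] obtained both limits for any $P$ not concentrated on a line with direction $u$, which brings in empirical measures. Rates and expansions are known under regular variation or moment conditions [3, 4, 13, 14], sample versions appear in [13], and the limits were extended to Hadamard manifolds in [12]. Moment-free bounds were recently given in [14], but they concern the norm of the quantiles. As far as we know, the existing results on the direction of extreme quantiles are not uniform in $P$ and give no guarantee at a prescribed order.

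Two features of [8] suggest looking for such a guarantee. The authors remark that the direction of a non-extreme quantile is hard to interpret. They also compare, in their Figure 1, sample quantile curves with the halflines $\{\mu_0+\lambda u:\lambda\ge0\}$. How large can the angle between a quantile and its halfline be, and is the spatial median the right origin for these halflines?

We answer the first question for all orders, and we identify an optimal origin for all $\alpha\ge1/\sqrt2$. The spatial median turns out to miss even the optimal rate. Section 2 presents the results and Section 3 contains the proofs.

## 2 Results

Write $\angle(v,u)\in[0,\pi]$ for the angle between $v$ and $u$, with $\angle(0,u):=0$. Since quantiles are translation equivariant, a bound that holds for all $P$ must measure angles from a centre that depends on $P$. For $c\in\mathbb R^d$ and $\alpha\in(0,1)$, let
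$$
A_\alpha(P,c):=\sup\angle(\mu_{\alpha,u}-c,\,u),
$$
where the supremum is over all $u\in\mathcal S^{d-1}$ and all corresponding quantiles.

We use the following centre. If $P$ has an atom of mass at least $1/2$, let $c_P$ be such an atom. Otherwise, by Lemma 2 below, there are $\xi\in\mathbb R^d$ and $\rho>0$ such that $N(z):=(\rho^2+\|z-\xi\|^2)^{1/2}$ satisfies
$$
\mathrm E\bigg[\frac{Z-\xi}{N^2(Z)}\bigg]=0
\qquad\text{and}\qquad
\mathrm E\bigg[\frac{\rho^2}{N^2(Z)}\bigg]=\frac12, \tag{1}
$$
and we put
$$
c_P:=\frac{\mathrm E[Z/N(Z)]}{\mathrm E[1/N(Z)]}. \tag{2}
$$
All these integrands are bounded, so no moment is needed.

**Theorem 1.** *(i) For every probability measure $P$ on $\mathbb R^d$ and every $\alpha\in[1/\sqrt2,1)$, one has $A_\alpha(P,c_P)\le\arccos\alpha$. Equivalently, every quantile of such an order satisfies*
$$
u'(\mu_{\alpha,u}-c_P)\ \ge\ \alpha\,\|\mu_{\alpha,u}-c_P\|. \tag{3}
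$$
*(ii) If $P$ is uniform on two distinct points, then $A_\alpha(P,c)\ge\arccos\alpha$ for all $c\in\mathbb R^d$ and all $\alpha\in(0,1)$.*

*(iii) For every $\alpha\in(0,1/\sqrt2)$, there is a distribution $P$ on three non-collinear points such that $\inf_{c\in\mathbb R^d}A_\alpha(P,c)>\arccos\alpha$.*

Part (i) does not involve the dimension and makes no assumption on $P$, so it applies to every sample of every size. A single centre serves all orders $\alpha\ge1/\sqrt2$, whereas the lower bounds in (ii) and (iii) allow the centre to depend on $\alpha$.

Inequality (3) has a probabilistic meaning. If $x=\mu_{\alpha,u}$ is not an atom, then the unit vector $(x-Z)/\|x-Z\|$ has mean $\alpha u$ and total variance $1-\alpha^2$. For $x\ne c_P$, (3) says that $(x-c_P)/\|x-c_P\|$ is within one standard deviation of this mean. Thus $c_P$ satisfies an analogue of the univariate mean–median inequality from all these viewpoints $x$ at once.

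The system (1) is classical. It says that a stereographic image of $P$ has its mean at the centre of the sphere, which is the normalization of Hersch [5] and Douady and Earle [2]. On the real line, it consists of the Cauchy likelihood equations; see [7], and [11] for higher dimensions. What we add is the reweighted mean (2) and its connection with spatial quantiles.

We turn to the spatial median. For $t\in(0,1)$ and $s:=1-t$, let
$$
X(t):=\frac{s^2(1-t^2+2t^3)}{s^2+t^2},\qquad Y(t):=\frac{st\,(2-3st)}{s^2+t^2}.
$$
By Lemma 5, each $\alpha\in(0,1)$ determines a unique $t_\alpha\in(0,1)$ with $X^2(t_\alpha)+Y^2(t_\alpha)=\alpha^2$. Put
$$
\theta_*(\alpha):=\arctan\{Y(t_\alpha)/X(t_\alpha)\}.
$$

**Theorem 2.** *Fix $\alpha\in(0,1)$. (i) For every probability measure $P$ on $\mathbb R^d$ and every spatial median $\mu_0$ of $P$, one has $A_\alpha(P,\mu_0)\le\theta_*(\alpha)$. (ii) The supremum of $A_\alpha(P,\mu_0)$ over distributions on three non-collinear points equals $\theta_*(\alpha)$. (iii) The function $\theta_*$ satisfies*
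$$
\theta_*(\alpha)\sim\{4(1-\alpha)\}^{1/3}\ \text{ as }\alpha\to1,
\qquad
\cos\theta_*(\alpha)\sim\alpha/2\ \text{ as }\alpha\to0 .
$$

This gives a meaning to the direction at every order: $\mu_{\alpha,u}$ lies in the cone with vertex $\mu_0$, axis $u$ and half-angle $\theta_*(\alpha)<\pi/2$, and no narrower cone works for all $P$. Since $\arccos\alpha\sim\{2(1-\alpha)\}^{1/2}$, the price of centring at the median is an unbounded factor. At $\alpha=.999$, the largest order plotted in [8], the two angles are about $8.9^\circ$ and $2.6^\circ$.

The extremal distributions explain the cube root. A mass of about $\theta/2$ can hold the median in a position which, seen from the quantile, is at an angle $\theta$ from all the remaining mass. Such a mass lowers the order of the quantile by only about $\theta^3/4$.

Although our examples have only two or three atoms, excluding such distributions does not help.

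**Theorem 3.** *Let $\mathcal P$ be a weakly dense class of probability measures on $\mathbb R^d$, such as those with a smooth positive density, or the empirical measures of finite sets in general position. Then, for $\alpha\in(0,1)$,*
$$
\sup_{P\in\mathcal P}\ \inf_{c\in\mathbb R^d}A_\alpha(P,c)\ \begin{cases}=\arccos\alpha&\text{if }\alpha\ge1/\sqrt2,\\ >\arccos\alpha&\text{if }\alpha<1/\sqrt2,\end{cases}
$$
*and $\sup_{P\in\mathcal P}A_\alpha(P,\mu_0(P))=\theta_*(\alpha)$ for any choice of medians.*

For $\alpha<1/\sqrt2$, the minimax angle therefore lies in $(\arccos\alpha,\theta_*(\alpha)]$. We have not determined its value in that range.

When the sample size is fixed, the square-root rate eventually returns, even from the median.

**Theorem 4.** *Let $P$ be the empirical measure of $n\ge2$ points in $\mathbb R^d$, with ties allowed, and let $\mu_0$ be a spatial median of $P$. If $\alpha\in(0,1)$ and $1-\alpha^2\le2/n$, then*
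$$
\cos A_\alpha(P,\mu_0)\ \ge\ \frac{2-n(1-\alpha^2)}{2\alpha}. \tag{4}
$$
*If $n$ is odd and $1-\alpha^2<4/\{n^2(n-1)\}$, then equality holds for some sample of size $n$.*

For fixed odd $n$, the worst angle thus behaves like $\{2(n-1)(1-\alpha)\}^{1/2}$ as $\alpha\to1$. This expression drops below $\{4(1-\alpha)\}^{1/3}$ only when $1-\alpha$ is below about $2/n^3$. The bound (4) is a spherical counterpart of Samuelson's inequality [10].

Finally, Theorem 1 gives a rate in [8, Theorem 3] without any moment assumption.

**Corollary 1.** *Let $\alpha_n\to1$ in $[0,1)$ and $u_n\to u$ in $\mathcal S^{d-1}$. If $P$ is not concentrated on a line with direction $u$, then any sequence of quantiles satisfies*
$$
\frac{\mu_{\alpha_n,u_n}}{\|\mu_{\alpha_n,u_n}\|}=u_n+O\big(\sqrt{1-\alpha_n}\big).
$$

This rate cannot be improved. Indeed, if $P$ is non-atomic, is not concentrated on a line and has finite second moments, then [4, Theorem 2.2] states that $(1-\alpha)\|\mu_{\alpha,u}\|^2$ has a positive finite limit and that $\mu_{\alpha,u}-\|\mu_{\alpha,u}\|u\to(I_d-uu')\mathrm E[Z]$. The rate is attained whenever the last vector is non-zero.

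## 3 Proofs

A *sign function at $x$* is a map $b:\mathbb R^d\to\mathbb R^d$ such that $b(z)=(x-z)/\|x-z\|$ for $z\ne x$ and $\|b(x)\|\le1$. We also write
$$
F(x):=\mathrm E\bigg[\frac{x-Z}{\|x-Z\|}\,\mathbb I[Z\ne x]\bigg].
$$
The letters $e,f$ always denote orthonormal vectors, and $\delta_z$ is the Dirac measure at $z$.

Theorem 1 rests on three lemmas. The first is the standard subgradient condition (see [1, 6]) and the second is the existence of the conformal barycentre (see [2, 5]). We include proofs that cover atoms.

**Lemma 1.** *The following are equivalent: (a) $x$ is a quantile of order $\alpha$ in direction $u$; (b) $\|\alpha u-F(x)\|\le P[\{x\}]$; (c) $\mathrm E[b(Z)]=\alpha u$ for some sign function $b$ at $x$.*

*Proof of Lemma 1.* By dominated convergence, the one-sided derivative of $O^P_{\alpha,u}$ at $x$ in direction $v\in\mathcal S^{d-1}$ is $v'(F(x)-\alpha u)+P[\{x\}]$. By convexity, $x$ is a minimizer if and only if all these derivatives are nonnegative, which is (b). Since $\mathrm E[b(Z)]=F(x)+P[\{x\}]\,b(x)$, conditions (b) and (c) are equivalent. $\square$

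**Lemma 2.** *If all atoms of $P$ have mass less than $1/2$, then (1) has a solution $(\xi,\rho)\in\mathbb R^d\times(0,\infty)$.*

*Proof of Lemma 2.* Put
$$
B:=1+\rho^2+\|\xi\|^2,\qquad T:=\frac B\rho\ge2,\qquad h(z):=\frac{N^2(z)}{B(1+\|z\|^2)}.
$$
The Cauchy–Schwarz inequality gives $\|z-\xi\|^2\le(1+\|\xi\|^2)(1+\|z\|^2)$ and
$$
\rho^2\|z\|^2\le(\rho\|\xi\|+\rho\|z-\xi\|)^2\le(\|\xi\|^2+\rho^2)N^2(z).
$$
Hence $T^{-2}\le h\le1$, and the function
$$
L(\xi,\rho):=\mathrm E\bigg[\log\frac{N^2(Z)}{\rho(1+\|Z\|^2)}\bigg]=\log T+\mathrm E[\log h(Z)]
$$
is finite. The partial derivatives of the integrand are bounded by $3/\rho$. So $L$ is differentiable, and its critical points are the solutions of (1).

The sets $\{T\le\text{const}\}$ are compact in $\mathbb R^d\times(0,\infty)$. To obtain a minimizer of $L$, it is thus enough to show that any sequence $(\xi_k,\rho_k)$ with $T_k\to\infty$ has a subsequence along which $L\to\infty$.

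Along a subsequence, either $B_k\to\infty$ or $(\xi_k,\rho_k)\to(z_0,0)$ for some $z_0$. In the first case, $h_k(z)\to1/(1+\|z\|^2)$ for all $z$. In the second, $h_k(z)$ has a positive limit for all $z\ne z_0$. In both cases, the functions $\log h_k/\log T_k$ take values in $[-2,0]$ and tend to zero outside a set of probability $p<1/2$. Therefore
$$
\liminf_k\frac{L(\xi_k,\rho_k)}{\log T_k}\ge1-2p>0. \qquad\square
$$

**Lemma 3.** *Let $\alpha\in[1/\sqrt2,1)$, $u\in\mathcal S^{d-1}$ and $m\in[1/2,1]$. If $\|y\|\le m$ and $\|\alpha u-y\|\le1-m$, then $u'y\ge\alpha\|y\|$.*

*Proof of Lemma 3.* Let $r:=\|y\|$. Squaring the second assumption yields
$$
2\alpha(u'y-\alpha r)\ge\alpha^2(1-2r)+r^2-(1-m)^2 .
$$
If $r\ge1/2$, we use $0\le1-m\le1-r$ to bound the right-hand side below by $(2r-1)(1-\alpha^2)\ge0$. If $r<1/2$, we use $1-m\le1/2$ to bound it below by $(1-2r)\{\alpha^2-(1+2r)/4\}$. This is nonnegative because $\alpha^2\ge1/2$. $\square$

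*Proof of Theorem 1.* (i) Let $x\ne c_P$ be a quantile of order $\alpha$ in direction $u$, and let $b$ be a sign function at $x$ with $\mathrm E[b(Z)]=\alpha u$. We construct $\kappa:\mathbb R^d\to[0,1]$ such that
$$
m:=\mathrm E[\kappa(Z)]\ge\tfrac12
\quad\text{and}\quad
y:=\mathrm E[\kappa(Z)b(Z)]\ \text{ is a positive multiple of }x-c_P. \tag{5}
$$
Then $\|y\|\le m$ and $\|\alpha u-y\|=\|\mathrm E[(1-\kappa(Z))b(Z)]\|\le1-m$, so that (3) follows from Lemma 3.

If $P$ has an atom of mass at least $1/2$, the indicator of $\{c_P\}$ satisfies (5). Otherwise, take the chordal distance
$$
\kappa(z):=\frac{\rho\,\|x-z\|}{N(x)N(z)}.
$$
By Cauchy–Schwarz, $\rho\|x-z\|\le\|x-\xi\|\rho+\rho\|z-\xi\|\le N(x)N(z)$, so $\kappa\le1$. Expanding $\|x-Z\|^2$ about $\xi$ and using (1), we obtain
$$
\mathrm E[\kappa^2(Z)]
=\frac{1}{N^2(x)}\bigg\{\|x-\xi\|^2\,\mathrm E\bigg[\frac{\rho^2}{N^2(Z)}\bigg]+\rho^2\,\mathrm E\bigg[\frac{\|Z-\xi\|^2}{N^2(Z)}\bigg]\bigg\}=\frac12 .
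$$
Thus $m\ge\mathrm E[\kappa^2(Z)]=1/2$. Moreover, $\|x-z\|\,b(z)=x-z$ for every $z$, including $z=x$. By (2),
$$
y=\frac{\rho}{N(x)}\,\mathrm E\bigg[\frac{x-Z}{N(Z)}\bigg]=\frac{\rho\,\mathrm E[1/N(Z)]}{N(x)}\,(x-c_P),
$$
which proves (5).

For (ii) and (iii), we use the following consequence of the triangle inequality for angles:

$(\ast)$ *If $x$ is a quantile of order $\alpha$ in two directions that form an angle $2\theta$, then $A_\alpha(P,c)\ge\theta$ for all $c\ne x$.*

(ii) After translating and rescaling, $P=(\delta_e+\delta_{-e})/2$. The directions $u_\pm:=\alpha e\pm\sqrt{1-\alpha^2}\,f$ form an angle $2\arccos\alpha$. We have $F(e)=e/2$ and $\|\alpha u_\pm-e/2\|=1/2$. By Lemma 1, $e$ is a quantile of order $\alpha$ in both directions $u_\pm$. By symmetry, so is $-e$ in both directions $-u_\pm$. Any $c$ differs from $e$ or from $-e$, so $(\ast)$ applies.

(iii) Put $\eta:=(1-2\alpha^2)/4\in(0,1/4)$. For $q$ near $1/2$, there is a unique unit vector $w_q$ in the span of $e,f$ such that $f'w_q>0$ and $\|qe+(1-q)w_q\|=\alpha$. It depends continuously on $q$. Define
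$$
\alpha u_q:=qe+(1-q)w_q,\qquad
P_q:=q\,\delta_0+(1-q-\eta)\,\delta_e+\eta\,\delta_{e-w_q}.
$$
The three atoms are not collinear. We treat the centres $c=0$ and $c\ne0$ in turn.

The sign function $b$ at $e$ with $b(e)=w_q$ has $P_q$-mean $\alpha u_q$. Hence $e$ is a quantile of order $\alpha$ in direction $u_q$. From $\|\alpha u_q-qe\|=1-q$, we get
$$
e'u_q=\alpha-\frac{(1-2q)(1-\alpha^2)}{2\alpha q}.
$$
Consequently, $A_\alpha(P_q,0)\ge\angle(e,u_q)>\arccos\alpha$ whenever $q<1/2$.

At the origin, the vector $F(0)$ associated with $P_q$ is
$$
F_q:=-(1-q-\eta)\,e+\eta\,\frac{w_q-e}{\|w_q-e\|}.
$$
Let $\sigma_q:=\|F_q\|$ and $\sigma:=\sigma_{1/2}$. The unit vectors $-e$ and $(w_q-e)/\|w_q-e\|$ are distinct, so $\alpha^2=1/2-2\eta\le\sigma<1/2$. It follows that
$$
\frac14-(\alpha^2-2\alpha^2\sigma+\sigma^2)=(1-2\sigma)\Big(\frac{1+2\sigma}{4}-\alpha^2\Big)\ge(1-2\sigma)\eta>0 .
$$
In other words, the strict inequality
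$$
\alpha^2-2\alpha\sigma_q\cos\theta+\sigma_q^2<q^2 \tag{6}
$$
holds at $q=1/2$ and $\theta=\arccos\alpha$. By continuity, we can fix $q<1/2$ and $\theta\in(\arccos\alpha,\pi/2)$ such that (6) holds and $\sigma_q>0$.

Let $v_\pm$ be the two unit vectors in the span of $e,f$ at angle $\theta$ from $F_q$. By (6), $\|\alpha v_\pm-F_q\|<q$, so $0$ is a quantile of order $\alpha$ in both directions $v_\pm$. By $(\ast)$, $A_\alpha(P_q,c)\ge\theta$ for all $c\ne0$. Altogether,
$$
\inf_cA_\alpha(P_q,c)\ge\min\{\theta,\angle(e,u_q)\}>\arccos\alpha. \qquad\square
$$

We treat Theorem 2 as a moment problem: a pointwise inequality gives the upper bound, and its cases of equality indicate the extremal distributions. For $t\in(0,1)$ and $s=1-t$, put
$$
W:=(s^2-t^2)e+2st\,f,\qquad
\Lambda:=t^2\{(s^2-1)e+2s\,f\},\qquad
V:=s^2\{(1-t^2)e+2t\,f\}.
$$
Their norms are $s^2+t^2$, $t^2(1+s^2)$ and $H:=s^2(1+t^2)$, respectively, and
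$$
W-\Lambda=V,\qquad e'W+\|\Lambda\|=\|W\|+e'\Lambda=\|V\|=H. \tag{7}
$$

**Lemma 4.** *Let $a$ and $b$ be sign functions at $0$ and at $e$, respectively. Then $W'b(z)-\Lambda'a(z)\le H$ for all $z\in\mathbb R^d$.*

*Proof of Lemma 4.* By (7), two vectors $a,b$ in the closed unit ball satisfy $W'b-\Lambda'a\le H$ in each of the cases
$$
b=e,\qquad a=-e,\qquad a=b. \tag{8}
$$
This settles $z=0$ and $z=e$.

For any other $z$, the vector $b(z)$ is a positive multiple of $e+\|z\|a(z)$. Hence
$$
a(z)=(\cos\phi)\,e+(\sin\phi)\,g,\qquad b(z)=(\cos\psi)\,e+(\sin\psi)\,g,
$$
for some unit vector $g\perp e$ and some $0\le\psi\le\phi\le\pi$. With $\gamma:=f'g\in[-1,1]$, the quantity to be bounded is
$$
\{e'W\cos\psi+\gamma f'W\sin\psi\}+\{-e'\Lambda\cos\phi-\gamma f'\Lambda\sin\phi\}.
$$
This is affine in $\gamma$, so it suffices to consider $\gamma=\pm1$, that is, $g=\pm f$.

Recall that $f'W>0$ and $f'\Lambda>0$. The first bracket has a local maximum in $(0,\pi)$ only if $\gamma=1$, and the second only if $\gamma=-1$. The maximum over the triangle $0\le\psi\le\phi\le\pi$ is therefore attained on its boundary. The three sides $\psi=0$, $\phi=\pi$ and $\psi=\phi$ are the three cases in (8). $\square$

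**Lemma 5.** *Write $(X(t),Y(t))=R(t)(\cos\vartheta(t),\sin\vartheta(t))$, with $R(t)>0$ and $\vartheta(t)\in(0,\pi/2)$. As $t$ runs through $(0,1)$, $R$ decreases strictly from $1$ to $0$ and $\vartheta$ increases strictly from $0$ to $\pi/2$. Moreover,*
$$
(1-2t)X(t)+2st\,Y(t)=H, \tag{9}
$$
*and $1-R(t)\sim2t^3$ and $\vartheta(t)\sim2t$ as $t\to0$.*

*Proof of Lemma 5.* With $\tau:=st$, we have $s^2+t^2=1-2\tau$ and
$$
X=\frac12+\frac{(1-2t)(1-2\tau^2)}{2(1-2\tau)},\qquad Y=\frac{\tau(2-3\tau)}{1-2\tau}. \tag{10}
$$
Dots denote derivatives in $t$. Using $\dot\tau=1-2t$ and $\dot\tau^2=1-4\tau$, we find
$$
(\dot X,\dot Y)=k\,(-2\tau,\,1-2t),\qquad k:=\frac{2(1-3\tau+3\tau^2)}{(1-2\tau)^2}>0 .
$$
Expanding the definitions of $X$ and $Y$ gives (9), as well as $(1-2t)Y-2\tau X=-st^2(3-3t+2t^2)$. Therefore
$$
R^2\dot\vartheta=X\dot Y-Y\dot X=kH>0,
\qquad
R\dot R=X\dot X+Y\dot Y=-k\,st^2(3-3t+2t^2)<0 .
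$$
As $t\to0$, we have $X\to1$, $Y\sim2t$ and $\dot R\sim-6t^2$. As $t\to1$, we have $X\sim2s^2$ and $Y\sim2s$. The remaining claims follow. $\square$

*Proof of Theorem 2.* (i) Consider a quantile $\mu_{\alpha,u}\ne\mu_0$. After translating and rescaling, $\mu_0=0$ and $\mu_{\alpha,u}=e$. Let $\theta:=\angle(e,u)$, and choose $f$ such that $u=(\cos\theta)e+(\sin\theta)f$. Lemma 1 provides sign functions $a$ at $0$ and $b$ at $e$ with $\mathrm E[a(Z)]=0$ and $\mathrm E[b(Z)]=\alpha u$. Taking expectations in Lemma 4, and noting that $s^2-t^2=1-2t$, we get
$$
\alpha\{(1-2t)\cos\theta+2st\sin\theta\}\le s^2(1+t^2)\qquad\text{for all }t\in(0,1). \tag{11}
$$
If $\theta\ge\pi/2$ and $t>1/2$, the left-hand side is at least $\alpha\min\{2t-1,2st\}$, which contradicts (11) for $t$ close to one. Hence $\theta<\pi/2$.

If $\theta>0$, we may thus write $\theta=\vartheta(t)$ for some $t\in(0,1)$. For this $t$, (9) turns (11) into $\alpha\le R(t)$. By Lemma 5, $t\le t_\alpha$, and so $\theta\le\vartheta(t_\alpha)=\theta_*(\alpha)$.

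(ii) Let $\hat W,\hat\Lambda,\hat V$ be the unit vectors obtained by normalizing $W,\Lambda,V$. The weights
$$
p:=\frac{1-st}{2},\qquad q:=\frac{t(1+s^2)}{2},\qquad r:=\frac{s(1+t^2)}{2}
$$
are positive and sum to one. Substituting them and comparing with (10) gives
$$
r\hat V=pe+q\hat\Lambda,\qquad p\hat W+qe+r\hat V=X(t)e+Y(t)f. \tag{12}
$$
For $\ell>1$, consider
$$
P_{t,\ell}:=q\,\delta_0+p\,\delta_e+r\,\delta_{-\ell\hat V},
$$
whose atoms are not collinear. By (12), the sign function $a$ at $0$ with $a(0)=-\hat\Lambda$ has mean zero. So $0$ is the spatial median of $P_{t,\ell}$. The sign function $b$ at $e$ with $b(e)=\hat W$ has mean
$$
y_\ell(t):=p\hat W+qe+r\,\frac{e+\ell\hat V}{\|e+\ell\hat V\|}.
$$
This is continuous in $t$. By (12), it converges to $X(t)e+Y(t)f$ as $\ell\to\infty$, uniformly in $t$.

Since $R$ is strictly decreasing, the intermediate value theorem yields $t_\ell\to t_\alpha$ with $\|y_\ell(t_\ell)\|=\alpha$ for all large $\ell$. Then $e$ is a quantile of $P_{t_\ell,\ell}$, of order $\alpha$ in direction $y_\ell(t_\ell)/\alpha$, and $\angle(e,y_\ell(t_\ell))\to\theta_*(\alpha)$. Together with (i), this proves (ii).

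(iii) As $t\to0$, Lemma 5 gives $\vartheta^3(t)\sim8t^3\sim4\{1-R(t)\}$. As $t\to1$, we have $R(t)\sim2s$ and $\cos\vartheta(t)=X(t)/R(t)\sim s$. $\square$

*Proof of Theorem 3.* The upper bounds are Theorems 1(i) and 2(i). For the lower bounds, let $P$ be one of the examples constructed above, and take $P_k\in\mathcal P$ converging weakly to $P$. Every quantile of $P$ used in these constructions is unique, by the criteria recalled after Definition 1.

The integrand in Definition 1 is bounded and continuous in $z$, so $O^{P_k}_{\alpha,u}\to O^P_{\alpha,u}$ pointwise. Pointwise convergence of finite convex functions on $\mathbb R^d$ is uniform on compact sets [9, Theorem 10.8]. If $x$ is the unique minimizer of the limit and $\varepsilon>0$, then for large $k$ the function $O^{P_k}_{\alpha,u}$ is larger everywhere on the sphere $\{\|\mu-x\|=\varepsilon\}$ than at $x$. By convexity, its minimizers lie inside this sphere. The relevant quantiles and medians of $P_k$ therefore converge to those of $P$.

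This has two consequences for an arbitrary sequence of centres $(c_k)$.

(a) If $x$ is the unique quantile of $P$ of order $\alpha$ in direction $u$, and if $c_k\to c\ne x$, then $\liminf_kA_\alpha(P_k,c_k)\ge\angle(x-c,u)$.

(b) If $x$ is the unique quantile of $P$ of order $\alpha$ in two directions forming an angle $2\theta$, and if $(c_k)$ is bounded away from $x$, then $\liminf_kA_\alpha(P_k,c_k)\ge\theta$. Indeed, the two corresponding quantiles of $P_k$ subtend at $c_k$ an angle that tends to zero.

In the example of Theorem 1(ii), each $c_k$ is at distance at least one from $e$ or from $-e$. Applying (b) along subsequences gives $\liminf_kA_\alpha(P_k,c_k)\ge\arccos\alpha$.

In the example of Theorem 1(iii), every subsequence of $(c_k)$ has a further subsequence that either tends to $0$ or is bounded away from $0$. By (a) and (b), $\liminf_kA_\alpha(P_k,c_k)\ge\min\{\theta,\angle(e,u_q)\}>\arccos\alpha$.

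Choosing $c_k$ with $A_\alpha(P_k,c_k)\le\inf_cA_\alpha(P_k,c)+1/k$ proves the first claim. For the second, apply (a) to the examples of Theorem 2(ii), with $c_k=\mu_0(P_k)\to0$. $\square$

*Proof of Theorem 4.* Let $\gamma\ge0$ be the right-hand side of (4), and let $z_1,\ldots,z_n$ be the sample. If $x$ is a quantile of order $\alpha$ in direction $u$, then $\sum_ib(z_i)=n\alpha u$ for some sign function $b$ at $x$. Hence $\|n\alpha u-b(z_i)\|\le n-1$ for all $i$. When $z_i\ne x$, squaring this inequality gives $u'b(z_i)\ge\gamma$.

The whole sample thus lies in the convex set $\{z:u'(x-z)\ge\gamma\|x-z\|\}$. Any spatial median belongs to the convex hull of the sample, because projecting an outside point onto this hull decreases its distance to every $z_i$. So $\mu_0$ lies in the same convex set, which proves (4).

Now let $n$ be odd and $1-\alpha^2<4/\{n^2(n-1)\}$. Choose a unit vector $v$ with
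$$
\|v-e\|^2=\frac{n^2(1-\alpha^2)}{n-1}<\frac{4}{(n-1)^2}.
$$
Then $\|e+(n-1)v\|^2=n^2-(n-1)\|v-e\|^2=n^2\alpha^2$, so $e+(n-1)v=n\alpha u$ for some unit vector $u$. Place one observation at $0$, $(n-1)/2$ observations at $e$, and $(n-1)/2$ at $e-\ell v$.

As $\ell\to\infty$, we have $\|F(0)\|\to(n-1)\|v-e\|/(2n)<1/n$. Hence $0$ is the spatial median for large $\ell$. The sign function at $e$ with $b(e)=v$ has mean $\alpha u$, so $e$ is a quantile of order $\alpha$ in direction $u$. Finally, $\|n\alpha u-e\|=n-1$ gives $u'e=\gamma$. $\square$

*Proof of Corollary 1.* Write $x_n:=\mu_{\alpha_n,u_n}$ and $\Pi_n:=I_d-u_nu_n'$. Let $b_n$ be a sign function at $x_n$ with mean $\alpha_nu_n$. We first bound $\|x_n\|$ from below, using a truncated form of the covariance term in [4, Theorem 2.2]. Let $\Sigma_M$ be the covariance matrix of $Z$ given $\|Z\|\le M$. By the assumption on $P$, we can fix $M$ such that $\operatorname{tr}\Sigma_M-u'\Sigma_Mu>0$.

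Jensen's inequality gives $\mathrm E\|\Pi_nb_n(Z)\|^2\le1-\mathrm E[(u_n'b_n(Z))^2]\le1-\alpha_n^2$. Therefore
$$
\begin{aligned}
(1-\alpha_n^2)(\|x_n\|+M)^2
&\ge\mathrm E\big[\|\Pi_n(x_n-Z)\|^2\,\mathbb I[\|Z\|\le M]\big]\\
&\ge P[\|Z\|\le M]\,(\operatorname{tr}\Sigma_M-u_n'\Sigma_Mu_n).
\end{aligned}
$$
The last expression has a positive limit, so $1/\|x_n\|=O(\sqrt{1-\alpha_n})$. For large $n$, (3) now yields
$$
\bigg\|\frac{x_n}{\|x_n\|}-u_n\bigg\|
\le\bigg\|\frac{x_n-c_P}{\|x_n-c_P\|}-u_n\bigg\|+\frac{2\|c_P\|}{\|x_n\|}
\le\sqrt{2(1-\alpha_n)}+\frac{2\|c_P\|}{\|x_n\|}=O\big(\sqrt{1-\alpha_n}\big). \qquad\square
$$
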